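# Which Perturbations Learn Eigenvectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Perturbed Leader (FPL) learns a leading eigenvector online with one offline eigenvector computation per round. The perturbations analyzed for this problem, including the rank-one perturbation of Garber, Hazan and Ma, alter every entry of the $n\times n$ cumulative matrix. We ask which entries have to be perturbed and, more generally, how the regret depends on the linear space from which the noise is drawn.

We answer the first question for every sparsity pattern. The best regret over $T$ rounds is of order $\sqrt T$, $\sqrt{T\log T}$, $T^{2/3}$ (up to logarithms), $T^{3/4}$ or $T$, and the rate can be read off from the pattern. For an arbitrary space, the rate is $\sqrt T$ exactly when the space permits phase retrieval. It is at least $T^{2/3}$ when the space admits an error-detecting code, and it is $\sqrt{T\log T}$ in all other cases. Consequently, exactly $n-1$ dimensions of noise are needed for nearly optimal regret, although one dimension already gives sublinear regret. The analysis yields an eigengap bound for Gaussian matrices of arbitrary covariance, and shows that diagonal noise has dimension-free regret on sparse data.

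## 1. Introduction

In the online eigenvector problem, a player picks a unit vector $x_t\in\mathbb R^n$, sees a symmetric matrix $A_t$, and gains $x_t^\top A_tx_t$. The benchmark is the leading eigenvalue of $\sum_tA_t$. FPL adds a random matrix to the sum of the past gains and plays a leading eigenvector of the result, so its design consists entirely of the choice of noise. Earlier work on avoiding full eigendecompositions follows three lines.

**Masking the Gains.** The analysis of Kalai & Vempala (2005) uses noise whose law hardly changes when it is shifted by $A_t$. Such noise must be spread over every direction that the adversary can use. With Gaussian entries, the regret is $O(\sqrt{nT})$ in general and $O(n^{1/4}\sqrt T)$ for rank-one gains (Kotłowski & Warmuth, 2015; see also Dwork et al., 2014). For finite decision sets, Dudík et al. (2017) reduce the dimension of the noise, but require that it distinguish every two decisions.

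**Opening the Eigengap.** Garber et al. (2015) observed that the noise only has to separate the two largest eigenvalues. They proved that $cvv^\top$ does so for a Gaussian vector $v$, and obtained regret $O(\sqrt{nT\max\{1,\ln(T/n)\}})$. A related smoothing is due to d'Aspremont & El Karoui (2014). This noise is cheap to apply, but it is dense and its values span all symmetric matrices.

**Leaving the Oracle.** Regret $\sqrt T$, up to logarithms in $n$ and $T$, is attained by sketching matrix multiplicative weights (Allen-Zhu & Li, 2017; Carmon et al., 2019) and by Oja's algorithm with a random step size (Buzaglo et al., 2026). These methods are not instances of FPL. Our lower bounds do not apply to them, and we do not improve their worst-case guarantees.

The second line suggests a question that the first would rule out. If the noise need not mask the gains, it might be confined to a few entries, or to a few directions, while the gains remain arbitrary. Which restrictions can the player afford, and at what price? We know of no earlier work on this question.

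### 1.1. Our Results

Describe the entries that may be perturbed by a graph $\Gamma$ on $[n]$, with loops for diagonal entries. A vertex is *bare* if it has no loop. A bare vertex is *isolated* if it has no neighbor, and is a *leaf* if it has exactly one. Our main result is the classification in Table 1. Its lower bounds hold for every noise distribution, even one that changes from round to round.

| First condition that $\Gamma$ satisfies | Best regret | Example ($n\ge4$) |
|---|---|---|
| Two isolated vertices | $\Theta(T)$ | two unperturbed rows |
| An isolated vertex and a leaf | $\Theta(T^{3/4})$ | a matching that misses one vertex |
| Two non-adjacent bare vertices | $\tilde\Theta(T^{2/3})$ | a perfect matching; one row and column |
| Two non-adjacent vertices, or two bare vertices | $\Theta(\sqrt{T\log T})$ | the diagonal; everything but the diagonal |
| None of the above | $\Theta(\sqrt T)$ | all entries |

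*Table 1. The regret of FPL for every sparsity pattern of the noise. Constants depend on $n$.*

The table resembles the classification of feedback graphs by Alon et al. (2015). Here, however, the player observes everything, and the graph restricts only the randomness.

For an arbitrary linear space of perturbations, we characterize the rates $\sqrt T$ and $\sqrt{T\log T}$ and show that no other rate below $T^{2/3}$ occurs (Theorem 2). This determines how many dimensions of noise are needed (Section 6): about $2n$ for regret $O(\sqrt T)$, and exactly $n-1$ for regret $o(T^{2/3})$. A random multiple of a single matrix with distinct eigenvalues gives regret $T^{1-\Theta(1/n^2)}$.

The upper bounds for general spaces rest on an estimate for the top eigengap of a fixed matrix plus *any* centered Gaussian matrix (Theorem 3). The gap estimates that we know of treat particular ensembles, such as diagonal noise (Minami, 1996), the invariant Gaussian ensembles (Aizenman et al., 2017) and rank-one noise (Garber et al., 2015).

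Finally, restricting the noise can improve the dependence on the dimension. Diagonal noise matches the bound of Garber et al. on all inputs. If each gain has at most $s$ nonzero rows, which may differ between rounds, its regret is $O(\sqrt{sT\log T})$ in every dimension (Table 2).

| Perturbation | Entries perturbed | Arbitrary gains | Gains $yy^\top$ with $s$-sparse $y$ |
|---|---|---|---|
| Uniform (Kalai & Vempala, 2005) | $n^2$ | $n^{5/4}\sqrt T$ | $\sqrt{nsT}$ |
| Rank-one (Garber et al., 2015) | $n^2$ | $\sqrt{nT}$ | $\sqrt{nT}$ |
| Gaussian (Kotłowski & Warmuth, 2015) | $n^2$ | $\sqrt{nT}$ | $n^{1/4}\sqrt T$ |
| Diagonal (Section 3) | $n$ | $\sqrt{nT}$ | $\sqrt{sT}$ |

*Table 2. Regret guarantees for FPL, without constants and logarithms.*

## 2. Notation and Problem Setting

Let $n,T\ge2$, and let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\bullet$ and spectral norm $\|\cdot\|$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\delta(M)=\lambda_1(M)-\lambda_2(M)$ and $\operatorname{osc}(M)=\lambda_1(M)-\lambda_n(M)$. The matrix $M^{(a)}$ is $M$ with row and column $a$ deleted.

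An oblivious adversary fixes $A_1,\dots,A_T\in\mathbb S_n$ with $\|A_t\|\le1$. We put $S_t=\sum_{\tau<t}A_\tau$ and
$$\text{regret}_T=\lambda_1(S_{T+1})-\sum_{t=1}^Tx_t^\top A_tx_t.$$
Requiring $A_t\succeq0$ would change only constants, by the substitution $A\mapsto(A+I)/2$.

Let $\mathcal L\subseteq\mathbb S_n$ be a linear space. An *$\mathcal L$-FPL algorithm* plays a leading unit eigenvector $x_t$ of $S_t+N_t$, with ties broken in any way. The matrix $N_t\in\mathcal L$ is random. Its law may depend on $t$ and $T$, but not on the gains. We denote by $R_T(\mathcal L)$ the infimum of the worst-case expected regret over these algorithms. Constants may depend on $n$ and $\mathcal L$ unless they are called absolute.

### 2.1. Planes

Let $V\subseteq\mathbb R^n$ be a plane, that is, a two-dimensional subspace, with orthonormal basis $u,v$ and orthogonal projection $P_V$. Define
$$\pi_V(M)=\left(\tfrac12(u^\top Mu-v^\top Mv),\ u^\top Mv\right)\in\mathbb R^2.$$
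The compression of $M$ to $V$ has eigenvalues $\frac12P_V\bullet M\pm\|\pi_V(M)\|$. In particular, $\|\pi_V(M)\|\le\operatorname{osc}(M)/2\le\|M\|$. Identifying $\mathbb R^2$ with $\mathbb C$, we have
$$2\pi_V(M)=z^\top Mz,\qquad z=u+\mathrm iv.\tag{1}$$
Thus rotating the basis rotates $\pi_V$ through twice the angle.

Suppose that $u,v$ are eigenvectors for $\lambda_1(M),\lambda_2(M)$. We then call $V$ a *top plane* of $M$, and $\pi_V(M)=(\delta/2,0)$ with $\delta=\delta(M)$. Compressing $M\pm B$ to $V$ and applying the triangle inequality gives, for $B\ne0$,
$$\frac{\lambda_1(M+B)+\lambda_1(M-B)}2-\lambda_1(M)\ \ge\ \sqrt{\frac{\delta^2}4+(u^\top Bv)^2}-\frac\delta2\ \ge\ \frac{(u^\top Bv)^2}{\delta+\|B\|}.\tag{2}$$

### 2.2. From the Eigengap to the Regret

All our upper bounds use a single centered draw, $N_t=N$ with $\mathbb E N=0$. Let $\Delta_t=x_{t+1}^\top A_tx_{t+1}-x_t^\top A_tx_t$. The following reduction is that of Garber et al. (2015).

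**Lemma 1.** *We have $\mathbb E[\text{regret}_T]\le\mathbb E\lambda_1(N)+\sum_t\mathbb E\Delta_t$ and $\Delta_t\le\min\{2,4/\delta(S_t+N)\}$. Hence*
$$\mathbb E\Delta_t\le4\int_2^\infty\Pr\big(\delta(S_t+N)\le\epsilon\big)\,\frac{d\epsilon}{\epsilon^2}.$$
*If the probability is at most $\alpha\epsilon$, where $\alpha\le\frac12$, then $\mathbb E\Delta_t\le4\alpha\ln\frac e{2\alpha}$.*

*Proof.* The be-the-leader inequality (Kalai & Vempala, 2005; Garber et al., 2015, Theorem 2) bounds the regret by $\sum_t\Delta_t+\lambda_1(N)-x^{*\top}Nx^*$, where $x^*$ is the best vector in hindsight. The last term has mean zero.

Let $M=S_t+N$, and let $\phi$ be the angle between $x_t$ and $x_{t+1}$. Since $x_{t+1}$ is optimal for $M+A_t$,
$$\Delta_t\ge\lambda_1(M)-x_{t+1}^\top Mx_{t+1}\ge\delta(M)\sin^2\phi.\tag{3}$$
Also $\Delta_t\le2\sin\phi$, which is the nuclear norm of $x_{t+1}x_{t+1}^\top-x_tx_t^\top$. These two inequalities give the bound on $\Delta_t$. The remaining claims follow by integration. $\square$

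## 3. Diagonal Perturbations

We begin with the noise used in the experts problem. For $A\in\mathbb S_n$, let
$$s(A)=\min\{\operatorname{Tr}W:\ W\text{ diagonal},\ W\succeq A^2\}.$$
If $\|A\|\le1$, then $s(A)$ is at most the number of nonzero rows of $A$. If $\|y\|\le1$, then $s(yy^\top)\le\|y\|_1^2$.

**Theorem 1.** *Let $N$ be diagonal, with independent entries uniform on $[-\sigma,\sigma]$. The following hold with absolute constants.*

1. *For $\sigma=\sqrt{nT\max\{1,\ln(T/n)\}}$, the expected regret is $O(\sigma)$.*
2. *If $\frac1T\sum_ts(A_t)\le s$, where $s\ge1$, then for $\sigma=\sqrt{sT\ln T}$ the expected regret is $O(\sigma)$.*

Theorem 2 with $n=2$ shows that the logarithm cannot be removed.

Fix $S\in\mathbb S_n$, and let $\lambda_j,u_j$ be the eigenpairs of $M=S+N$. Put
$$g_j=\max\{\lambda_1-\lambda_j,\delta(M)\},\qquad \Pi_\epsilon=\sum_{j:\,g_j\le\epsilon}u_ju_j^\top.$$
The next lemma is a spectral form of the isolation lemma of Mulmuley et al. (1987). It combines spectral averaging (Wegner, 1981) with interlacing, as Combes et al. (2009) do in their proof of Minami's estimate. Diagonal noise has also been used to separate eigenvalues in offline Krylov methods (Meyer et al., 2024).

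**Lemma 2.** *For all $i$ and $\epsilon>0$, we have $\mathbb E(\Pi_\epsilon)_{ii}\le\min\{1,\epsilon/\sigma\}$.*

*Proof.* Condition on all the noise except $\xi=N_{ii}$. This fixes $\mu=\lambda_1(M^{(i)})$, and $\lambda_2\le\mu\le\lambda_1$ by interlacing. Hence $g_j\le\epsilon$ implies $\lambda_j\in J=[\mu-\epsilon,\mu+\epsilon]$.

Each $\lambda_j(\xi)$ is nondecreasing and piecewise analytic. First-order perturbation theory gives $\sum_{\lambda_j\in J}u_j(i)^2=\sum_{\lambda_j\in J}\lambda_j'(\xi)$ for almost every $\xi$. By interlacing with $M^{(i)}$, the ranges of the functions $\lambda_j(\xi)$ have disjoint interiors. The integral of this sum over $\xi\in\mathbb R$ is therefore at most $|J|=2\epsilon$. The density of $\xi$ is $1/(2\sigma)$, and the claim follows. $\square$

We can now prove Theorem 1.

*Proof.* The regret never exceeds $2T$, so we may assume $n\le T$ in part 1 and $s\le T$ in part 2.

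If $\delta(M)\le\epsilon$, then $\operatorname{Tr}\Pi_\epsilon\ge2$. Lemma 2 thus gives $\Pr(\delta(M)\le\epsilon)\le n\epsilon/(2\sigma)$. By Lemma 1, the expected regret is at most $\sigma+\frac{2nT}\sigma\ln\frac{e\sigma}n$. This proves part 1.

For part 2, take $S=S_t$ and $u_1=x_t$, and choose signs so that $x_t^\top x_{t+1}\ge0$. Write $x_{t+1}-x_t=\sum_jc_ju_j$. Then $\sum_jc_j^2\le2$ and $c_1^2\le\sum_{j\ge2}c_j^2$. By (3), $\sum_{j\ge2}g_jc_j^2\le\Delta_t$, and so $\sum_jg_jc_j^2\le2\Delta_t$.

Let $\eta=1/T$ and $Q=\sum_j\|A_tu_j\|^2/(g_j+\eta)$. Since $\Delta_t=(x_{t+1}+x_t)^\top A_t(x_{t+1}-x_t)$, the Cauchy–Schwarz inequality gives
$$\Delta_t^2\le4\Big(\sum_j|c_j|\,\|A_tu_j\|\Big)^2\le8(\Delta_t+\eta)Q.$$
Hence $\Delta_t\le\eta+16Q$. By Lemma 2 and the definition of $s(A_t)$,
$$\mathbb EQ=\int_0^\infty\frac{\mathbb E[A_t^2\bullet\Pi_\epsilon]}{(\epsilon+\eta)^2}\,d\epsilon\le s(A_t)\int_0^\infty\frac{\min\{1,\epsilon/\sigma\}}{(\epsilon+\eta)^2}\,d\epsilon=\frac{s(A_t)}\sigma\ln(1+\sigma T).$$
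Lemma 1 now bounds the expected regret by $\sigma+1+\frac{16sT}\sigma\ln(1+\sigma T)=O(\sigma)$. $\square$

## 4. Perturbations from an Arbitrary Linear Space

Define the *splitting rank* of $\mathcal L$ as
$$r(\mathcal L)=\min_V\ \dim\pi_V(\mathcal L)\ \in\{0,1,2\},$$
where the minimum is over all planes. This section is devoted to the following theorem.

**Theorem 2.** *For every linear space $\mathcal L\subseteq\mathbb S_n$,*
$$R_T(\mathcal L)=\begin{cases}\Theta(\sqrt T)&\text{if }r(\mathcal L)=2,\\ \Theta(\sqrt{T\log T})&\text{if }r(\mathcal L)=1,\\ \Omega(T^{2/3})&\text{if }r(\mathcal L)=0.\end{cases}$$

Both extreme values of $r$ are familiar from other fields. By rotating the basis in (1), we see that $r(\mathcal L)\le1$ if and only if some orthonormal $u,v$ satisfy $u^\top Nv=0$ for all $N\in\mathcal L$. Now $x^\top Nx-y^\top Ny=(x+y)^\top N(x-y)$, and $x+y\perp x-y$ for unit vectors $x,y$. So $r(\mathcal L)=2$ says that the values $x^\top Nx$, $N\in\mathcal L$, determine a unit vector $x$ up to sign. This is *generalized phase retrieval* (Wang & Xu, 2019).

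At the other extreme, $r(\mathcal L)=0$ says that all matrices of $\mathcal L$ compress to scalars on a common plane. Such a plane is a real *quantum error-detecting code* for $\mathcal L$ (Knill et al., 2000).

### 4.1. The Eigengap under Arbitrary Gaussian Noise

**Theorem 3.** *Let $N$ be a centered Gaussian element of $\mathbb S_n$, with any covariance. Put*
$$\omega=\mathbb E\lambda_1(N),\qquad\kappa^2=\min_V\mathbb E\|\pi_V(N)\|^2,\qquad\kappa_0^2=\min_{u,v\ \mathrm{orthonormal}}\mathbb E(u^\top Nv)^2.$$
*For every $S\in\mathbb S_n$ and $\epsilon>0$, whenever the denominators are nonzero,*
$$\Pr\big(\delta(S+N)\le\epsilon\big)\le\frac{\omega\epsilon}{2\kappa^2},\qquad\mathbb E\frac1{\delta(S+N)}\le\frac\omega{2\kappa_0^2}.$$

The first constant is sharp, as one sees from $S=0$ and $N=\operatorname{diag}(\xi,-\xi)$ with $\epsilon\to0$.

The proof bounds an expected Laplacian by integration by parts, as Abernethy et al. (2014) do for experts. We apply this bound to a function that is curved wherever the eigengap is small.

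*Proof.* Write $N=\sum_{i=1}^m\xi_iB_i$, where $\xi$ is a standard Gaussian vector. Let $F:\mathbb S_n\to\mathbb R$ be a supremum of affine functions $M\mapsto X\bullet M-c$ with $X\succeq0$ and $\operatorname{Tr}X=1$. Define
$$\mathcal DF(M)=\sum_{i=1}^m\liminf_{h\to0}\frac{F(M+hB_i)+F(M-hB_i)-2F(M)}{h^2}.$$
The function $f(\xi)=F(S+N)$ is convex and Lipschitz, so the quotients are nonnegative. By Fatou's lemma, $\mathbb E\,\mathcal DF(S+N)$ is at most the Laplacian at $0$ of the smooth function $y\mapsto\mathbb Ef(\xi+y)$. Differentiating the Gaussian density gives
$$\mathbb E\,\mathcal DF(S+N)\le\mathbb E\big[(\|\xi\|^2-m)f(\xi)\big]=\frac d{d\theta}\,\mathbb Ef(\theta\xi)\Big|_{\theta=1}\le\omega.\tag{4}$$
The last step uses $f(\theta\xi)\le f(\xi)+(\theta-1)\lambda_1(N)$ for $\theta\ge1$.

For $F=\lambda_1$, inequality (2) gives $\mathcal DF(M)\ge2\kappa_0^2/\delta(M)$. Together with (4), this proves the second claim.

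For the first claim, take
$$F(M)=\max\Big\{X\bullet M-\frac\epsilon2\|X\|_F^2:\ X\succeq0,\ \operatorname{Tr}X=1,\ \operatorname{rank}X\le2\Big\}.$$
The feasible matrices supported on a plane $V$ are
$$X=\tfrac12\big(P_V+y_1(uu^\top-vv^\top)+y_2(uv^\top+vu^\top)\big),\qquad\|y\|\le1.$$
Their objective value is $\frac12P_V\bullet M+y^\top\pi_V(M)-\frac\epsilon4(1+\|y\|^2)$. Maximizing over $y$, we find that whenever $\|\pi_V(M)\|\le\epsilon/2$,
$$F(M)\ge\frac12P_V\bullet M+\frac{\|\pi_V(M)\|^2}\epsilon-\frac\epsilon4.\tag{5}$$
By von Neumann's trace inequality, equality holds if $V$ is a top plane of $M$.

Suppose $\delta(M)<\epsilon$, and let $V$ be a top plane of $M$. Then (5) is an equality at $M$, and it holds with the same $V$ at $M\pm hB_i$ for small $h$. Therefore
$$\mathcal DF(M)\ge\frac2\epsilon\sum_i\|\pi_V(B_i)\|^2\ge\frac{2\kappa^2}\epsilon.$$
By (4), $\Pr(\delta(S+N)<\epsilon)\le\omega\epsilon/(2\kappa^2)$. Taking a limit from above in $\epsilon$ gives the claim. $\square$

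### 4.2. Lower Bounds for Every Distribution

The next lemma is a converse to Lemma 1. Low regret forces the noise to be small in many rounds, and in those rounds the adversary can exploit a small eigengap.

**Lemma 3.** *Suppose that an $\mathcal L$-FPL algorithm has expected regret at most $R$ on every sequence, where $R\ge1$. Put $\sigma=36n^3R$ and $K=T/8$, and assume $\sigma\le K/8$. Then every random $S\in\mathbb S_n$ with $\|S\|\le2K$ satisfies*
$$R\ \ge\ \frac T{64n^2}\ \inf_{N\in\mathcal L,\ \operatorname{osc}(N)\le\sigma}\ \mathbb E_S\frac1{1+\delta(S+N)}.$$

If the assumption $\sigma\le K/8$ fails, then $R>T/(2304n^3)$. We may therefore make this assumption in all our lower bounds.

*Proof.* Let $\tau=\lceil8n^2R\rceil$, so that $\sigma\ge4n\tau$. We first show that every window $W$ of $\tau$ consecutive rounds satisfies
$$\sum_{t\in W}\Pr(\operatorname{osc}(N_t)>\sigma)\le\tau/2.\tag{6}$$
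For each $i\in[n]$, consider the sequence with $A_t=e_ie_i^\top$ on $W$ and $A_t=0$ elsewhere. Its regret is $\sum_{t\in W}(1-x_t(i)^2)$.

Fix $N$ with $\operatorname{osc}(N)>\sigma$. Let $y$ be a unit eigenvector for $\lambda_n(N)$, and pick $i$ with $|y_i|\ge n^{-1/2}$. If $x$ is a leading unit eigenvector of $N+\theta e_ie_i^\top$ with $0\le\theta\le\tau$, then
$$\lambda_1(N)-\tau\le x^\top Nx\le\lambda_1(N)-\sigma(x^\top y)^2.$$
Thus $|x^\top y|\le\frac12n^{-1/2}$. Since $|y_i|\le|x^\top y|+\sqrt{1-x_i^2}$, we get $1-x_i^2\ge1/(4n)$. Adding the expected regrets of the $n$ sequences bounds the left side of (6) by $4n^2R\le\tau/2$.

Next let $B=\pm\frac12ww^\top$, where the sign is uniform, $w$ is a uniform unit vector, and both are independent of everything else. In the first $t_0=\lfloor T/2\rfloor$ rounds, set $A_t=(S+B)/t_0$. In the later rounds, set $A_t=-2B_t$, where $B_t=(-1)^{t-t_0-1}B$. All gains have norm at most one, and $S_t=S+B_t$ for $t>t_0$.

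The player gains at most $\lambda_1(S+B)$ in the first phase, while the benchmark is at least $\lambda_1(S+B)-1$. Hence
$$R+1\ge2\sum_{t>t_0}\mathbb E[x_t^\top B_tx_t].$$
With $M=S+N_t$, we have $x_t^\top B_tx_t\ge\lambda_1(M+B_t)-\lambda_1(M)$. The matrix $B_t$ has a symmetric law and is independent of $M$. Moreover, $\mathbb E(u^\top B_tv)^2=\frac1{4n(n+2)}\ge\frac1{8n^2}$ for orthonormal $u,v$. So (2) gives
$$\mathbb E[x_t^\top B_tx_t]\ge\frac1{8n^2}\,\mathbb E\frac1{1+\delta(S+N_t)}.$$
Disjoint windows cover at least $T/4$ rounds of the second phase. By (6), $\sum_{t>t_0}\Pr(\operatorname{osc}(N_t)\le\sigma)\ge T/8$. The lemma follows because $S$ is independent of $N_t$ and $R+1\le2R$. $\square$

The adversary confines the leader to a plane by taking $S=KP_V$. Because $K$ is only of order $T$, noise that is scalar on $V$ can still open a gap at higher order. This is the source of the intermediate rates. It is the mechanism by which code distance protects a degenerate ground state in physics (Kitaev, 2003).

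**Lemma 4.** *If $\|N\|\le K/4$, then*
$$\delta(KP_V+N)\le8\sum_{j\ge1}\Big(\frac4{3K}\Big)^{j-1}\|\pi_V(N^j)\|.$$
*The terms with $j\ge k$ contribute at most $9K\big(\frac{4\|N\|}{3K}\big)^k$ to the right side.*

The proof is in Appendix A. Call a plane $V$ *protected to order $k$* if $\pi_V(N^j)=0$ for all $N\in\mathcal L$ and $1\le j<k$. Every plane is protected to order $1$, and $r(\mathcal L)=0$ means that some plane is protected to order $2$.

**Lemma 5.** *If some plane is protected to order $k$, then $\max\{1,R_T(\mathcal L)\}\ge T^{k/(k+1)}/(2304n^3)$. If this holds for every $k$, then $R_T(\mathcal L)=\Theta(T)$.*

*Proof.* Apply Lemma 3 with $S=KP_V$. Adding a multiple of $I$ to $N$ preserves the eigengap and the equations $\pi_V(N^j)=0$ for $j<k$. So we may assume $\|N\|\le\sigma$, and Lemma 4 gives
$$\delta(S+N)\le\delta_*:=9K(384n^3R/T)^k.$$
If $\delta_*\le1$, then $R\ge T/(128n^2)$. Otherwise,
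$$R\ge\frac T{128n^2\delta_*}=\frac1{144n^2}\Big(\frac T{384n^3R}\Big)^k,$$
which implies $R\ge T^{k/(k+1)}/(384n^3)$. For the last claim, let $k\to\infty$. $\square$

We are now in a position to prove Theorem 2.

*Proof.* For the upper bounds, let $N$ be a standard Gaussian element of $\mathcal L$ and use the noise $\sigma N$.

If $r(\mathcal L)\ge1$, then $\kappa>0$ by compactness. By Theorem 3, Lemma 1 applies with $\alpha=\omega/(2\sigma\kappa^2)$. The choice $\sigma=\sqrt{T\ln T}$ gives regret $O(\sqrt{T\log T})$.

If $r(\mathcal L)=2$, then $\kappa_0>0$. The bound $\Delta_t\le4/\delta$ and Theorem 3 give expected regret at most $\sigma\omega+2T\omega/(\sigma\kappa_0^2)$. For the best $\sigma$, this equals $\sqrt{8T}\,\omega/\kappa_0$.

Lemma 5 gives the lower bound $\Omega(\sqrt T)$ in all cases, and $\Omega(T^{2/3})$ when $r(\mathcal L)=0$. It remains to gain the logarithm when $r(\mathcal L)=1$.

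Choose $V$ with $\pi_V(\mathcal L)=\mathbb Re$, where $\|e\|=1$. Let $E$ be the traceless symmetric matrix supported on $V$ with $\pi_V(E)=e$, so that $\|E\|=1$. Apply Lemma 3 with $S=KP_V+\theta E$, where $\theta$ is uniform on $[-\sigma,\sigma]$.

If $N\in\mathcal L$ and $\operatorname{osc}(N)\le\sigma$, then $\pi_V(N)=\xi e$ with $|\xi|\le\sigma/2$. After a shift by a multiple of $I$, we have $\|N+\theta E\|\le2\sigma\le K/4$. Lemma 4 gives
$$\delta(S+N)\le8|\xi+\theta|+64\sigma^2/K.$$
With $\gamma=1+64\sigma^2/K$, it follows that
$$\mathbb E_S\frac1{1+\delta(S+N)}\ge\frac1\sigma\int_0^{\sigma/2}\frac{dy}{\gamma+8y}=\frac1{8\sigma}\ln\Big(1+\frac{4\sigma}\gamma\Big).$$
We know that $R=\Omega(\sqrt T)$, and we may assume $R\le T^{2/3}$. Then $\sigma/\gamma=\Omega(T^{1/6})$, and Lemma 3 yields $R^2=\Omega(T\log T)$. $\square$

## 5. The Regret of Every Sparsity Pattern

Let $\mathcal L_\Gamma$ be the space of symmetric matrices supported on the edges and loops of $\Gamma$.

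**Theorem 4.** *For every $\Gamma$, the rate of $R_T(\mathcal L_\Gamma)$ is the one given in Table 1. In the third row, the bounds are $\Omega(T^{2/3})$ and $O((T\log T)^{2/3})$.*

The first three rows have splitting rank zero, so Theorem 3 says nothing about them. The following second-order estimate takes its place. Its proof is in Appendix B.

**Lemma 6.** *Suppose that $\Gamma$ has at most one isolated vertex. Let $N\in\mathcal L_\Gamma$ have independent entries on the edges and loops, uniform on $[-\sigma,\sigma]$, where $\sigma\le T$. For $\|S\|\le T$ and $\epsilon\ge1$,*
$$\Pr\big(\delta(S+N)\le\epsilon\big)\le C_n\frac{\epsilon T\ln T}{\sigma^2}+C_n\frac{\sqrt{\epsilon T}}\sigma,$$
*where $C_n$ depends only on $n$. The second term can be omitted unless $\Gamma$ has both an isolated vertex and a leaf.*

We now prove Theorem 4.

*Proof.* We first compute the splitting rank. Suppose $\pi_V(\mathcal L_\Gamma)=0$. The vector $z$ in (1) satisfies $z^\top z=0$, so it has two nonzero coordinates $a,a'$. Since $z^\top Nz=0$ on $\mathcal L_\Gamma$, these vertices are bare and non-adjacent. Conversely, such a pair gives $\pi_V(\mathcal L_\Gamma)=0$ for $V=\operatorname{span}(e_a,e_{a'})$.

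If two vertices are non-adjacent, or are both bare, then one coordinate of $\pi_V$ vanishes on $\mathcal L_\Gamma$ for their coordinate plane. If there is no such pair, then $\mathcal L_\Gamma+\mathbb RI=\mathbb S_n$. Thus $r=2$ in row five, $r=1$ in row four, and $r=0$ in the other rows. Theorem 2 settles the last two rows and gives the lower bound in row three.

In row one, the coordinate plane of two isolated vertices is protected to every order, and Lemma 5 applies.

For the upper bounds in rows two and three, use the noise of Lemma 6, which has $\lambda_1(N)\le n\sigma$. In row three, Lemma 1 gives expected regret $O(\sigma+T^2\ln^2T/\sigma^2)$ for $\sigma=(T\ln T)^{2/3}$. In row two there is an additional term $O(T^{3/2}/\sigma)$, and we take $\sigma=T^{3/4}$.

It remains to prove the lower bound in row two. Let $a'$ be isolated, let $a$ be a leaf with neighbor $b$, and let $V=\operatorname{span}(e_a,e_{a'})$. Apply Lemma 3 with
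$$S=KP_V+\theta E,\qquad E=e_ae_b^\top+e_be_a^\top,$$
where $\theta$ is uniform on $[-\sigma,\sigma]$.

Let $N\in\mathcal L_\Gamma$ have $\operatorname{osc}(N)\le\sigma$. Then $|N_{ab}|\le\sigma/2$, and $\|N\|\le\sigma$ because $Ne_{a'}=0$. The matrix $\tilde N=N+\theta E$ has norm at most $K/4$. It satisfies $\tilde Ne_{a'}=0$ and $\tilde Ne_a=\xi e_b$, where $\xi=N_{ab}+\theta$. Hence $\pi_V(\tilde N)=0$, and $\|\pi_V(\tilde N^j)\|\le\frac12\xi^2(K/4)^{j-2}$ for $j\ge2$.

Lemma 4 now gives $\delta(S+N)\le8\xi^2/K$. This is at most $8$ with probability at least $\min\{\frac12,\sqrt K/\sigma\}$. By Lemma 3, $R=\Omega(\min\{T,T^{3/2}/R\})$, and so $R=\Omega(T^{3/4})$. $\square$

## 6. The Dimension of the Noise

We now let the player choose the space, subject only to its dimension.

**Theorem 5.**

1. *Some space of dimension $2n-2$ has $R_T=O(\sqrt T)$. Every space with this rate has dimension at least $2n-O(\log n)$, and at least $2n-2$ if $n=2^j+1$ with $j\ge1$.*
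2. *Some space of dimension $n-1$ has $R_T=O(\sqrt{T\log T})$. Every space of smaller dimension has $R_T=\Omega(T^{2/3})$. Dimension $\lceil n/2\rceil$ suffices for $R_T=\tilde O(T^{2/3})$.*
3. *If $\dim\mathcal L=m$ and $\binom{m+k-1}m\le n-1$, then $R_T(\mathcal L)=\Omega(T^{k/(k+1)})$.*

*Proof.* We start with part 3. The powers $N^j$, for $N\in\mathcal L$ and $0\le j<k$, span a space $\mathcal X$ of dimension at most $\binom{m+k-1}m$. Any $n-1$ homogeneous polynomials of positive degree have a common nonzero root in $\mathbb C^n$. So some $z\ne0$ satisfies $z^\top Xz=0$ for all $X\in\mathcal X$. Taking $X=I$ shows that, after scaling, $z=u+\mathrm iv$ with $u,v$ orthonormal. By (1), their span is protected to order $k$, and Lemma 5 applies.

The lower bound in part 2 is the case $k=2$. The upper bounds follow from Theorem 4. For the first, take $n-1$ loops. For the second, take a maximum matching, with a loop at the unmatched vertex if $n$ is odd.

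For part 1, identify $\mathbb R^n$ with the polynomials of degree less than $n$ in $L^2[0,1]$. Let $\mathcal L$ be spanned by the forms $(p,q)\mapsto\int_0^1y^jp(y)q(y)\,dy$ for $1\le j\le2n-2$. If $p\perp q$ and all these forms vanish at $(p,q)$, then $pq$ is orthogonal to itself, so $p=0$ or $q=0$. Hence $r(\mathcal L)=2$.

For the converse we use a theorem of Wang & Xu (2019). If $X_1,\dots,X_\ell\in\mathbb S_n$ and no nonzero $u,v\in\mathbb R^n$ satisfy $u^\top X_iv=0$ for all $i$, then $\ell\ge2n-O(\log n)$, and $\ell\ge2n-1$ when $n=2^j+1$ with $j\ge1$. By Theorem 2, the rate $O(\sqrt T)$ forces $r(\mathcal L)=2$, so their hypothesis holds for a basis of $\mathcal L+\mathbb RI$. $\square$

At the far end, the player draws a single number and adds that multiple of a fixed matrix.

**Theorem 6.** *Let $n\ge4$, $d=\lfloor n/4\rfloor$ and $\mathcal L=\mathbb RN_0$. If $N_0$ has a repeated eigenvalue, then $R_T(\mathcal L)=\Theta(T)$. Otherwise,*
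$$R_T(\mathcal L)=\Omega\Big(T^{1-\frac1{d(d+1)}}\Big)\qquad\text{and}\qquad R_T(\mathcal L)=O\Big(T^{1-\frac1{n(n-1)}}\Big).$$

The proof is in Appendix C. We have not determined the best exponent for dimensions $1<m<n/2$, the logarithms in the third row of Table 1, or the best dependence on $n$ that diagonal noise can achieve.

## A. Proof of Lemma 4 from Section 4

Let $U$ be an $n\times2$ matrix whose columns are an orthonormal basis of $V$. Let $\lambda_1,\lambda_2$ be the top eigenvalues of $M=KUU^\top+N$. Both lie in $[3K/4,5K/4]$.

For $\lambda$ in this interval, we have $0\prec\lambda I-N\preceq\frac32KI$. Put $H(\lambda)=U^\top(\lambda I-N)^{-1}U$. The matrix $M-\lambda I$ is congruent to
$$K(\lambda I-N)^{-1/2}UU^\top(\lambda I-N)^{-1/2}-I,$$
whose two largest eigenvalues are the eigenvalues of $KH(\lambda)-I$. By Sylvester's law of inertia, the larger eigenvalue of $H(\lambda_1)$ and the smaller eigenvalue of $H(\lambda_2)$ both equal $1/K$.

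The resolvent identity gives $H(\lambda_2)-H(\lambda_1)\succeq\frac{4\delta(M)}{9K^2}I$. So the two eigenvalues of $H(\lambda_2)$ differ by at least $\frac{4\delta(M)}{9K^2}$. Since $\pi_V(I)=0$, their difference is
$$2\big\|\pi_V\big((\lambda_2I-N)^{-1}\big)\big\|\le2\sum_{j\ge1}\Big(\frac4{3K}\Big)^{j+1}\|\pi_V(N^j)\|.$$
This proves the first claim. For the second, use $\|\pi_V(N^j)\|\le\|N\|^j$ and sum a geometric series of ratio at most $1/3$. $\square$

## B. Proof of Lemma 6 from Section 5

Let $M=S+N$ and $\rho=(n+1)T$, so that $\|M\|\le\rho$. We may assume $\epsilon\le\rho$, since the bound is trivial otherwise. Constants in this appendix depend only on $n$.

**Reduction to two vertices.** Suppose $\delta(M)\le\epsilon$, and let the columns of $U$ be an orthonormal basis of a top plane. By the Cauchy–Binet formula, two rows $a,a'$ of $U$ form a matrix whose determinant is at least $1/n$ in absolute value. Its singular values are at most $1$, so both are at least $1/n$. The top plane therefore contains unit vectors $y,y'$ with
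$$y_{a'}=y'_a=0,\qquad|y_a|,|y'_{a'}|\ge\frac1n,\qquad y^\top My,\ y'^\top My'\ge\lambda_1(M)-\epsilon.\tag{7}$$
Fix $a\ne a'$, and let $\mathcal E$ be the event that unit vectors satisfying (7) exist. By a union bound, it suffices to estimate $\Pr(\mathcal E)$. The event is symmetric in $a,a'$, and on it
$$\lambda_1(M^{(a)}),\ \lambda_1(M^{(a')})\in[\lambda_1(M)-\epsilon,\lambda_1(M)].\tag{8}$$

**A Schur complement.** For a symmetric matrix $X$, let $X_a$ be column $a$ without its diagonal entry. For $\mu>\lambda_1(X^{(a)})$, define
$$q(X,\mu)=\mu-X_{aa}-X_a^\top(\mu I-X^{(a)})^{-1}X_a=\min_{x:\,x_a=1}x^\top(\mu I-X)x.$$
This quantity is positive exactly when $\mu>\lambda_1(X)$.

Condition on $M^{(a)}$. Put $\mu=\lambda_1(M^{(a)})+2\epsilon$ and $G=(\mu I-M^{(a)})^{-1}$, so that $G\succeq I/(4\rho)$. By (7) and (8), the event $\mathcal E$ implies
$$0<q(M,\mu)\le3n^2\epsilon.\tag{9}$$

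*Case 1: $a$ has a loop.* Then $q$ is affine in $N_{aa}$ with slope $-1$. So $\Pr(\mathcal E)=O(\epsilon/\sigma)=O(\epsilon T/\sigma^2)$.

*Case 2: $a$ has two neighbors other than itself.* As a function of the noise $\xi\in\mathbb R^2$ on the two edges, $q$ has the form $q_0-(\xi-\xi_0)^\top G'(\xi-\xi_0)$. Here $G'$ is a $2\times2$ principal submatrix of $G$. The region (9) has area at most $3\pi n^2\epsilon/\sqrt{\det G'}\le12\pi n^2\epsilon\rho$. So $\Pr(\mathcal E)=O(\epsilon T/\sigma^2)$.

*Case 3: $a$ is a leaf with neighbor $b$.* Then $q=q_0-G_{bb}(N_{ab}-\xi_0)^2$, and (9) confines $N_{ab}$ to a set of length at most $2\sqrt{3n^2\epsilon/G_{bb}}$. This always gives $\Pr(\mathcal E)=O(\sqrt{\epsilon T}/\sigma)$. We use that bound only when $a'$ is isolated.

If $b=a'$, we can do better. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$n^{-2}\le(y'_b)^2\le G_{bb}\cdot y'^\top(\mu I-M)y'\le3\epsilon G_{bb}.$$
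Since $G_{bb}$ is determined by $M^{(a)}$, we conclude that $\Pr(\mathcal E)=O(\epsilon/\sigma)$.

By symmetry, and because at most one vertex is isolated, only one case remains. As in the eigengap proof of Garber et al. (2015), we separate it into two independent parts.

*Case 4: $a$ and $a'$ are non-adjacent leaves.* Let $\xi,\xi'$ be the noise on their edges. We now condition on all the other noise instead of on $M^{(a)}$. Then $X(\xi)=M^{(a')}$ depends only on $\xi$, and $M^{(a)}$ depends only on $\xi'$.

The function $\psi(\xi)=\lambda_1(X(\xi))$ is convex on $\mathbb R$ and tends to infinity at both ends. For $j\in\mathbb Z$, let $\ell_j$ be the length of the interval $I_j=\{\xi\in\mathbb R:\psi(\xi)<j\epsilon\}$. Let $Z_j$ be the set of $\xi\in[-\sigma,\sigma]\cap(I_j\setminus I_{j-1})$ for which some unit vector $y$ satisfies
$$|y_a|\ge1/n,\qquad y^\top X(\xi)y\ge\psi(\xi)-\epsilon.$$
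Let $p_j$ be the measure of $Z_j$. Define $Z'_j$ and $p'_j$ in the same way for $\xi'$.

By (7) and (8), the event $\mathcal E$ implies $(\xi,\xi')\in Z_j\times Z'_{j'}$ for some $j,j'$ with $|j-j'|\le1$. Hence
$$\Pr(\mathcal E)\le\frac3{4\sigma^2}\Big(\sum_jp_j^2\Big)^{1/2}\Big(\sum_jp_j'^2\Big)^{1/2}.\tag{10}$$

Suppose that $Z_j$ is nonempty. Then $\lambda_1(X^{(a)})<j\epsilon\le2\rho$, and $X^{(a)}$ does not depend on $\xi$. Thus $q(X(\xi),j\epsilon)$ is a concave quadratic in $\xi$, positive exactly on $I_j=(\xi_-,\xi_+)$:
$$q(X(\xi),j\epsilon)=\beta(\xi-\xi_-)(\xi_+-\xi),\qquad\beta\ge\frac1{3\rho}.$$
Its maximum $\beta\ell_j^2/4$ is at most $j\epsilon-X_{aa}\le3\rho$, so $\ell_j\le6\rho$. On $Z_j$ the quadratic is at most $2n^2\epsilon$, while one of its two linear factors is at least $\ell_j/2$. Every point of $Z_j$ is therefore within $12n^2\epsilon\rho/\ell_j$ of an endpoint of $I_j$, and
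$$p_j\le24n^2\epsilon\rho/\ell_j.$$

The sets $Z_j$ are disjoint and the intervals $I_j$ are nested, so $\sum_{\ell_j\le\ell}p_j\le\ell$ for every $\ell$. The indices with $\ell_j\le1$ thus contribute at most $1$ to $\sum_jp_j^2$. Those with $\ell<\ell_j\le2\ell$ contribute at most $48n^2\epsilon\rho$. There are $O(\ln T)$ dyadic ranges between $1$ and $6\rho$, so $\sum_jp_j^2=O(\epsilon T\ln T)$. The same bound holds for $p'$, and (10) gives $\Pr(\mathcal E)=O(\epsilon T\ln T/\sigma^2)$. $\square$

## C. Proof of Theorem 6 from Section 6

We first construct a matrix whose top eigenvalue $N_0$ splits only at order about $n^2$.

**Lemma 7.** *Let $N_0\in\mathbb S_n$ have distinct eigenvalues, and let $k=d(d+1)/2$, where $d=\lfloor n/4\rfloor\ge1$. There is $S_0\in\mathbb S_n$ with $\|S_0\|\le1$ and $\delta(S_0+\zeta N_0)=O(|\zeta|^k)$ as $\zeta\to0$.*

*Proof.* The norm condition can be met by rescaling at the end. After a change of basis and a shift by a multiple of $I$, we have $N_0=D_1\oplus D_2$. Here each $D_i$ is diagonal, with at least $d$ positive and $d$ negative entries.

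Fix $C=\operatorname{diag}(c_1,\dots,c_d)$ with distinct entries close enough to zero. In each block, form $d$ disjoint pairs of a positive and a negative coordinate. In the span of pair $a$, choose a unit vector with Rayleigh quotient $c_a$. This gives matrices $U_i$ with orthonormal columns and $U_i^\top D_iU_i=C$.

*Step 1: a generic pencil.* We claim that some $B\in\mathbb S_d$ has the following two properties:

(i) $F(\lambda,\zeta)=\det(\lambda I-B-\zeta C)$ is irreducible over $\mathbb C$;

(ii) the matrices $(B+\zeta C)^j$, for $\zeta\in\mathbb R$ and $j\ge0$, span $\mathbb S_d$.

Both conditions are Zariski open in $B$, so it suffices to satisfy each one separately.

For (i), take the all-ones matrix. Then $F=F_d-\partial_\lambda F_d$, where $F_d=\prod_a(\lambda-\zeta c_a)$. These two forms are coprime and have consecutive degrees. In any factorization of $F$, one factor would be homogeneous and would divide both forms. So $F$ is irreducible.

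For (ii), take the adjacency matrix of the path $1,\dots,d$. The coefficient of $\zeta^\ell$ in $(B+\zeta C)^{i+\ell}$ vanishes beyond the $i$-th superdiagonal. Its $(a,a+i)$ entry is the complete homogeneous polynomial of degree $\ell$ in $c_a,\dots,c_{a+i}$, which is the divided difference of $y^{i+\ell}$ at these points. These $d-i$ divided differences are linearly independent functionals on polynomials, and they vanish in degrees below $i$. So, as $\ell$ varies, the $i$-th superdiagonals span $\mathbb R^{d-i}$. Induction on $i$ gives (ii).

*Step 2: the Taylor coefficients can be prescribed.* By (i), there is an interval of values $\zeta$ on which $\lambda_1(B+\zeta C)$ is simple, with an analytic unit eigenvector $x(\zeta)$.

Suppose that $E\in\mathbb S_d$ and $x(\zeta)^\top Ex(\zeta)\equiv0$. The polynomial $E\bullet\operatorname{adj}(\lambda I-B-\zeta C)$ has degree less than $d$, and it vanishes at infinitely many points of the irreducible curve $F=0$ of degree $d$. By Bézout's theorem it is identically zero. Expanding the resolvent in powers of $1/\lambda$ and using (ii), we get $E=0$.

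The functions $x(\zeta)^\top Ex(\zeta)$ therefore form a $k$-dimensional space of analytic functions. Its Wronskian is nonzero at some point $\zeta_0$. Replace $B$ by $B+\zeta_0C$.

For $B'$ near $B$, let $\mathcal J(B')\in\mathbb R^k$ list the Taylor coefficients of orders $0,\dots,k-1$ of $\lambda_1(B'+\zeta C)$ at $\zeta=0$. The derivative of $\mathcal J$ at $B$ in direction $E$ lists the same coefficients of $x(\zeta)^\top Ex(\zeta)$. This derivative is therefore invertible.

*Step 3: two copies of the pencil.* Fix one block and write $D=D_i$ and $U=U_i$. Let the columns of $W$ complete those of $U$ to an orthonormal basis of the block. For small $\eta>0$, put
$$Y=UB'U^\top-\eta^{-1}WW^\top.$$
By Schur complementation, for small $\zeta$, a number $\lambda$ near $\lambda_1(B)$ is an eigenvalue of $Y+\zeta D$ if
$$\lambda=\lambda_1\Big(B'+\zeta C+\eta\zeta^2\,U^\top DW\big((1+\eta\lambda)I-\eta\zeta W^\top DW\big)^{-1}W^\top DU\Big).$$
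The right side is analytic near $(\lambda,B',\zeta,\eta)=(\lambda_1(B),B,0,0)$, and its derivative in $\lambda$ vanishes there. The equation thus has an analytic solution $\Lambda(B',\zeta,\eta)$, with
$$\Lambda(B',\zeta,0)=\lambda_1(B'+\zeta C),\qquad\Lambda(B',0,\eta)=\lambda_1(B').$$
For small $\eta>0$, the number $\lambda_1(B')$ is the simple top eigenvalue of $Y$. Hence $\Lambda=\lambda_1(Y+\zeta D)$ for small $\zeta$.

By Step 2 and the implicit function theorem, for small $\eta>0$ we can choose $B'$ so that the first $k$ Taylor coefficients of $\Lambda$ in $\zeta$ equal $\mathcal J(B)$. Do this in both blocks, and let $S_0=Y_1\oplus Y_2$. For small $\zeta$, the two largest eigenvalues of $S_0+\zeta N_0$ are the top eigenvalues of the two blocks. They differ by $O(|\zeta|^k)$. $\square$

We can now prove Theorem 6.

*Proof.* If $N_0$ has a repeated eigenvalue, then a plane in its eigenspace is protected to every order, and Lemma 5 applies. Otherwise, shift and scale $N_0$ so that its extreme eigenvalues are $\pm1$. This does not change $R_T$.

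For the lower bound, apply Lemma 3 with $S=KS_0+\theta N_0$, where $\theta$ is uniform on $[-\sigma,\sigma]$. If $N=\xi N_0$ and $\operatorname{osc}(N)\le\sigma$, then $|\xi|\le\sigma/2$. By Lemma 7, for large $T$,
$$\delta(S+N)=K\,\delta\Big(S_0+\frac{\theta+\xi}KN_0\Big)=O(1)\qquad\text{whenever }|\theta+\xi|\le K^{1-1/k}.$$
This event has probability at least $\min\{\frac12,K^{1-1/k}/\sigma\}$. Hence $R=\Omega(\min\{T,T^{2-1/k}/R\})$, which gives $R=\Omega(T^{1-1/(2k)})$.

For the upper bound, let $N=\xi N_0$ with $\xi$ uniform on $[-\sigma,\sigma]$, where $\sigma\le T$. Put $\nu=n(n-1)$, and let $p(\zeta)$ be the discriminant $\prod_{i<j}(\lambda_i-\lambda_j)^2$ of $S_t/T+\zeta N_0$. This is a polynomial of degree $\nu$. Its leading coefficient is the discriminant of $N_0$, which is positive and does not depend on $S_t$.

For $|\zeta|\le1$, all eigenvalue differences are at most $4$. So $\delta(S_t+N)\le\epsilon$ implies $p(\xi/T)\le4^\nu(\epsilon/T)^2$. Then $\xi/T$ lies within $O((\epsilon/T)^{2/\nu})$ of one of the $\nu$ complex roots of $p$. Therefore
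$$\Pr\big(\delta(S_t+N)\le\epsilon\big)=O\big(\epsilon^{2/\nu}\,T^{1-2/\nu}/\sigma\big).$$
Since $2/\nu<1$, Lemma 1 bounds the expected regret by $O(\sigma+T^{2-2/\nu}/\sigma)$. The choice $\sigma=T^{1-1/\nu}$ completes the proof. $\square$
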